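# Overlap Width and the Computational Cost of Interventional Estimation on a Known Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A known causal graph lets a generative model work with one node and its parents at a time. We determine how much the graph helps with interventional means, and how much of that help an efficient algorithm can use. Let the mechanisms be $\beta$-Hölder, let $w$ be the largest number of continuous coordinates shared by two mechanisms, and suppose that $\beta<w/4$. Every bounded interventional mean can then be estimated at rate $n^{-3\beta/(2\beta+w)}$, however large the parent sets are. This rate is sharp already for two treatments and one outcome. In polynomial time, the rate $n^{-2\beta/w}$ is attainable on every graph up to logarithms. Under the standard hardness assumption for noisy XOR equations, this second exponent is also sharp over graphs. Hence, for every $\beta<w/4$, there is a fixed, fully observed graph on which no efficiently trained interventional sampler is rate optimal and no efficient edge test has optimal power.

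## 1 Introduction

Generative models that follow a directed acyclic graph (DAG) answer causal questions by simulation. Chen, Shen and Pan (2026) fit one conditional diffusion model per node and use the result for interventional sampling and edge testing. They estimate interventional means at rate $n^{-\beta/(2\beta+q)}$, up to logarithms and a distribution shift factor, where $q$ is the largest dimension of a node together with its parents. Local dimensions also govern the Wasserstein rates of Bartl and Eckstein (2025). An interventional mean, however, is a single number and may be much easier to learn than the mechanisms. This leaves two questions. What accuracy does the graph make possible, and can a trained generator reach it?

For one $w$-dimensional confounder, the first question belongs to the theory of integral functionals. Below the threshold $\beta=w/4$, the benchmark rate is $n^{-4\beta/(4\beta+w)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009). A second-order expansion leaves a cubic remainder of size $n^{-3\beta/(2\beta+w)}$, which Kerkyacharian and Picard (1996) removed by estimating the cubic term. Higher-order influence functions extend this approach to causal parameters (Robins et al., 2008; Liu et al., 2017). We show that, on a general graph, the cubic remainder cannot be removed and is the minimax rate.

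Work on the computational side has studied the cost of evaluating higher-order statistics (Chen, Liu and Zhang, 2025). Lower bounds against all efficient algorithms are known for high-dimensional models, such as sparse principal components (Berthet and Rigollet, 2013), and reductions among noisy parity problems are developed by Bresler and Harbuzova (2026). In our problem the graph, the dimension and the smoothness are fixed, and only the sample size grows.

This paper makes three contributions.

**(a) Statistical rate.** We replace $q$ by the *overlap width* $w$, which can be arbitrarily smaller. The worst-case minimax exponent over graphs of width $w$ is exactly $3\beta/(2\beta+w)$.

**(b) Computational rate.** Assuming that noisy XOR is hard, the worst-case exponent for polynomial-time estimators is exactly $2\beta/w$, which is strictly smaller.

**(c) Samplers and tests.** The same gap applies to interventional samplers and to tests of a single edge, whatever their architecture.

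Several tools are borrowed. The upper bounds use the cut norm of Frieze and Kannan (1999), the counting argument of graph limit theory (Lovász and Szegedy, 2006), minimum distance estimation (Yatracos, 1985) and higher-order bias correction. The lower bounds use the hybrid argument (Goldwasser and Micali, 1984) and a reaction network with Poisson equilibrium (Anderson, Craciun and Kurtz, 2010). The network supplies an efficient coupling, similar in purpose to the clique coupling of Riordan (2022) and the equation resolution of Bresler and Harbuzova (2026).

Section 2 sets up the model and an expansion adapted to the graph. Section 3 constructs the estimators, Section 4 states the guarantees, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2 Smooth mechanisms and overlap width

### 2.1 Model and queries

Let $\mathcal G$ be a known DAG on $\mathcal V=\{1,\ldots,p\}$, numbered in topological order. Node $j$ takes values in $[0,1]^{d_j}$ or in a finite set, in which case $d_j=0$. All densities and integrals refer to uniform probability measures. Write $F_j=\{j\}\cup\mathrm{pa}(j)$, $\dim T=\sum_{j\in T}d_j$ and $q=\max_j\dim F_j$.

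**Definition 1 (Overlap width).** The overlap width of $\mathcal G$ is $w=\max_{i\ne j}\dim(F_i\cap F_j)$.

For example, a node with many independent scalar parents has large $q$, but $w=1$.

**Assumption 1.** The observations are $n$ independent draws from a density $\prod_jp_j(x_j\mid x_{\mathrm{pa}(j)})$. For fixed $\beta>0$ and $B>1$, each $p_j$ is at least $1/B$ and has $\beta$-Hölder norm at most $B$ in its continuous arguments.

The Hölder norm is the maximum of the suprema of the derivatives of order less than $\beta$ and the Hölder seminorms of those of order $\lceil\beta\rceil-1$. Denote the model by $\mathcal P(\mathcal G)$. A *query* is a functional

$$
\psi(P)=\int h(x)\prod_{j\notin\mathcal S}p_j(x_j\mid x_{\mathrm{pa}(j)})\,dx, \tag{1}
$$

where $\mathcal S\subseteq\mathcal V$ and $h$ is a known bounded measurable function. This includes means under do-interventions on finite-valued nodes, means under stochastic interventions with bounded densities on arbitrary nodes, and contrasts of such means. In the upper bounds we rescale so that $|h|\le1$, and hence $|\psi|\le1$.

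The *risk* of an estimator is $\sup_{P\in\mathcal P(\mathcal G)}\mathbb E|\widehat\psi-\psi(P)|$. Throughout, $0<\beta<w/4$. Constants may depend on the graph, the node spaces, $\beta$ and $B$.

### 2.2 An expansion that respects the graph

Let $f_j$ and $g_j$ be the densities of $X_{F_j}$ and $X_{\mathrm{pa}(j)}$, so that $p_j=f_j/g_j$. For arbitrary bounded functions $f'=(f'_1,\ldots,f'_p)$ near $f$, define recursively

$$
g'_j=\int\prod_{i<j}p'_i\,dx_{\{1,\ldots,j-1\}\setminus\mathrm{pa}(j)},\qquad p'_j=\frac{f'_j}{g'_j},\qquad \Psi(f')=\int h\prod_{j\notin\mathcal S}p'_j\,dx. \tag{2}
$$

Then $\Psi(f)=\psi(P)$. It matters that $g'_j$ is recomputed from the upstream mechanisms. Obtaining it by marginalising $f'_j$ would create pairs of error terms sharing all the parents of $j$.

To describe the derivatives of $\Psi$, consider a finite list $y$ of integration variables, each labelled by a node. A *copy* of $T\subseteq\mathcal V$ is a sublist with exactly one variable for each label in $T$. One copy of $\mathcal V$ is called the original.

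**Definition 2 (Diagram).** A diagram of order $r$ at $f'$ is a multilinear form

$$
I(v_1,\ldots,v_r)=\int\omega(y)\prod_{a=1}^rv_a(y_{E_a})\,dy,
$$

where $E_a$ is a copy of some $F_{j_a}$. The weight $\omega$ is the product of $h$ on the original copy, finitely many *mechanism factors* $p'_j$ on copies of $F_j$, and finitely many factors $1/g'_j$ on copies of $\mathrm{pa}(j)$. Any two factors among the mechanism factors and the slots $v_a$ must share variables of total dimension at most $w$. We write $I[u]=I(u_{j_1},\ldots,u_{j_r})$.

**Lemma 1.** *There is $\eta_0>0$, uniform over $\mathcal P(\mathcal G)$, such that $\Psi$ is infinitely differentiable on $\mathcal U=\{f':\|f'-f\|_\infty<\eta_0\}$. On $\mathcal U$, the $r$th derivative $\Psi^{(r)}(f')[u]$ in direction $u$ is a finite signed sum of terms $I[u]$, where the $I$ are diagrams of order $r$ with uniformly bounded weights. The list of diagrams depends only on $\mathcal G$, $\mathcal S$ and $r$.*

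## 3 Estimation of interventional means

Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree less than $\lceil\beta\rceil$ in each continuous coordinate on every dyadic cube of side $2^{-l}$. It leaves finite-valued coordinates untouched. Put $Q_0=\Pi_0$ and $Q_l=\Pi_l-\Pi_{l-1}$.

We use two standard facts. On $F_j$, the kernel of $Q_l$ is $O(2^{l\dim F_j})$ and vanishes unless its arguments lie in a common dyadic cube of level $\max(l-1,0)$. Also, $\|u\|_\beta:=\sup_l2^{l\beta}\|Q_lu\|_\infty$ is at most a constant times the Hölder norm of $u$.

Split the data into a fixed number of equal folds, indexed from zero. Let $\mathbb P_j^{(a)}$ be the empirical law of $X_{F_j}$ in fold $a$. Projections act on measures through their kernels.

### 3.1 Two pilot estimators

The *crude pilot* is $f_j^0=\Pi_{L_0}\mathbb P_j^{(0)}$, with $L_0=\lfloor\log_2n/(4\beta+4q)\rfloor$. Put $\eta_n=C_12^{-\beta L_0}$ for a sufficiently large constant $C_1$.

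The second pilot is accurate in the directions that other mechanisms can detect. A *cut function* on $F$ is a product $\prod_O\varphi_O(x_O)$ of measurable functions bounded by one, over the sets $O\subseteq F$ with $\dim O\le w$. Let $\|u\|_\square=\sup_\varphi|\int u\varphi|$, the supremum being over cut functions. With $h_{T,z}(x)=h(x_T,z_{\mathcal V\setminus T})$ and $L_1=\lfloor\log_2n/(2\beta+w)\rfloor$, define

$$
\|u\|_{(j)}=\sum_{T\subseteq F_j}\int\|u\,h_{T,z}\|_\square\,dz,\qquad
\Delta_j(u)=\sum_{l=0}^{L_1}2^{-2l\beta}\|Q_lu\|_{(j)}. \tag{3}
$$

The *cut pilot* $f_j^1$ is a measurable minimiser of $\Delta_j(v-\mathbb P_j^{(0)})$ over those $v$ in the range of $\Pi_{L_1}$ with $\|v\|_\beta\le C_1$ and $\|v-f_j^0\|_\infty\le2\eta_n$. If there is no such $v$, take $f_j^1=f_j^0$.

**Lemma 2.** *There is an event $\Omega_0$, determined by fold zero and of probability at least $1-C/n$, on which both pilots satisfy $\|\widetilde f_j-f_j\|_\infty\le3\eta_n$ and $\|\widetilde f_j-f_j\|_\beta\le C$ for all $j$. Moreover,*

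$$
\mathbb E\big[\Delta_j(f_j^1-f_j)\mathbf 1_{\Omega_0}\big]\le Cn^{-3\beta/(2\beta+w)}.
$$

**Lemma 3.** *Let $n$ be large and $u=f-f^1$. On $\Omega_0$, every $f'$ on the segment between $f^1$ and $f$ satisfies*

$$
|\Psi^{(3)}(f')[u]|\le C\sum_j\Delta_j(u_j)+C2^{-3\beta L_1}.
$$

Thus the cubic remainder is as small as it would be in dimension $w$, although each $u_j$ may have many more arguments.

### 3.2 Higher-order corrections

**Algorithm 1 (Graph-based Taylor estimator).**

*Input:* a pilot $\widetilde f$, an order $R$ and a level $L$.

1. For $1\le r\le R$ and each diagram $I$ in $\Psi^{(r)}(\widetilde f)$, put $\widehat u_a=\mathbb P_{j_a}^{(a)}-\widetilde f_{j_a}$ and compute
$$
\widehat I=\sum_{l_1+\cdots+l_r\le L}I(Q_{l_1}\widehat u_1,\ldots,Q_{l_r}\widehat u_r).
$$
2. In the order-$R$ Taylor polynomial of $\Psi$ at $\widetilde f$, replace each $I[f-\widetilde f]$ by $\widehat I$.
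3. Return the result clipped to $[-1,1]$, or zero if it is undefined.

**Lemma 4.** *For large $n$, conditionally on fold zero and on $\Omega_0$,*

$$
\mathbb E\big|\widehat I-I[f-\widetilde f]\big|\le C(L+1)^r\Big\{2^{-\beta L}+\max_{1\le b\le r}2^{wL(b-1)/4}n^{-b/2}\Big\}.
$$

## 4 Theoretical guarantees

### 4.1 The statistical rate

**Theorem 1.** *Let $\mathcal G$ have overlap width $w>4\beta$. For every query, Algorithm 1 with the cut pilot, $R=2$ and $L=\lfloor4\log_2n/(4\beta+w)\rfloor$ has risk at most $Cn^{-3\beta/(2\beta+w)}$.*

For the lower bounds, define a graph $\mathcal G_m$ with treatments $A_1,\ldots,A_m\in\{\pm1\}$, an outcome $Y\in\{\pm1\}$ and edges $A_j\to Y$. Each pair among these $m+1$ variables has its own common parent, an observed root with values in $[0,1]^w$. This graph has overlap width $w$ and local dimension $mw$. The query is

$$
\psi=\mathbb E[Y\mid\mathrm{do}(A_1=\cdots=A_m=1)]. \tag{4}
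$$

**Theorem 2.** *For $m\ge2$, every estimator of (4) on $\mathcal G_m$ has risk at least $cn^{-3\beta/(2\beta+w)}$. This holds even if the roots are known to be uniform.*

Theorems 1 and 2 identify the worst-case rate without logarithmic factors. The graph $\mathcal G_2$ has three mechanisms that overlap pairwise in different covariates. Such triangles are the only reason that the classical exponent can fail.

**Proposition 1.** *Suppose that $\dim F_i+\dim F_j+\dim F_l-\dim(F_i\cup F_j\cup F_l)\le2w$ for all distinct $i,j,l$. Then every query can be estimated with risk at most $Cn^{-4\beta/(4\beta+w)}\log^3n$.*

### 4.2 The computational rate

The graph and $\beta$ are fixed, and running time is measured in $n$. Algorithms may be randomised and read polynomially many bits of each observation.

**Theorem 3.** *Let $\mathcal G$ have overlap width $w>4\beta$, and let $h$ be evaluable in polynomial time. Algorithm 1 with the crude pilot, a sufficiently large fixed $R$ and $L=\lfloor2\log_2n/w\rfloor$ can be implemented in polynomial time, with risk at most $Cn^{-2\beta/w}\log^Rn$.*

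The converse rests on the noisy XOR, or sparse parity, conjecture.

**Assumption 2 (Noisy $m$-XOR).** There is $\varrho\in(0,1)$ such that the following holds for every $\delta\in(0,m/2)$. Draw $\lfloor\nu^{m/2-\delta}\rfloor$ independent uniform $m$-subsets $J$ of $\{1,\ldots,\nu\}$, each with a label $z\in\{\pm1\}$. In the planted case, a uniform $\sigma\in\{\pm1\}^\nu$ is drawn once, and the labels are independent with means $\varrho\prod_{i\in J}\sigma_i$. In the null case, the labels are independent and uniform. Every polynomial-size family of randomised circuits has acceptance probabilities in the two cases that differ by $o(1)$.

This conjecture, for $m\ge3$, originates with Feige (2002) and Alekhnovich (2003). It is supported by sum-of-squares lower bounds (Kothari et al., 2017); see Bresler and Harbuzova (2026) for a recent account. Put

$$
\kappa_m=\frac{2\beta}{w}\cdot\frac{m+1}{m}.
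$$

**Theorem 4.** *Suppose that Assumption 2 holds for some $m\ge3$. For every $\varepsilon>0$, every polynomial-time estimator of (4) on $\mathcal G_m$ has risk at least $n^{-\kappa_m-\varepsilon}$ for all large $n$. This holds even if the roots are known to be uniform.*

The exponent $\kappa_m$ is below the minimax exponent precisely when

$$
\frac\beta w<\frac{m-2}{4(m+1)}.
$$

Three treatments therefore give a gap when $\beta<w/16$, and every $\beta<w/4$ is covered by some fixed $m$. Since $\kappa_m\downarrow2\beta/w$, the exponent in Theorem 3 is sharp over graphs if Assumption 2 holds for infinitely many $m$. The exponents compare as follows.

| Setting | Exponent | $\beta=2$, $w=20$, $q=200$ |
|---|---|---|
| Classical benchmark | $4\beta/(4\beta+w)$ | $2/7$ |
| Minimax, worst graph of width $w$ | $3\beta/(2\beta+w)$ | $1/4$ |
| Polynomial time, infimum over all graphs of width $w$ | $2\beta/w$ | $1/5$ |
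| Learning every mechanism | $\beta/(2\beta+q)$ | $1/102$ |

### 4.3 Interventional sampling and edge inference

On $\mathcal G_m$, let $H_0$ consist of the laws in the model for which the edge $A_1\to Y$ is absent. Measure the strength of this edge by

$$
\tau=\mathbb E[Y\mid\mathrm{do}(1,1,\ldots,1)]-\mathbb E[Y\mid\mathrm{do}(-1,1,\ldots,1)],
$$

which vanishes under $H_0$. Write $r_n=n^{-3\beta/(2\beta+w)}$. Levels of tests are understood uniformly over $H_0$.

**Corollary 1.** *Let $m\ge2$, $\alpha\in(0,1)$ and $\varepsilon>0$.*

*(a) Some level-$\alpha$ test has power tending to one uniformly over $|\tau|\ge M_nr_n$, whenever $M_n\to\infty$. Conversely, there is $c>0$ such that every level-$\alpha$ test has power at most $\alpha+\varepsilon$ at some law with $\tau\ge cr_n$.*

*(b) Under Assumption 2, there are laws with $\tau\ge n^{-\kappa_m-\varepsilon}$ at which every polynomial-time test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$.*

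*(c) Under Assumption 2, consider any generator that is trained and sampled in polynomial time. Its worst-case expected total variation error for the law of $Y$ under $\mathrm{do}(A_1=\cdots=A_m=1)$ is at least $n^{-\kappa_m-\varepsilon}$ for large $n$.*

Parts (b) and (c) cover efficient implementations of diffusion samplers and of the resampling tests built on them. In the hard instances every treatment probability is close to $1/2$, so distribution shift plays no part in the obstruction.

## 5 Discussion

For interventional means, the relevant dimension is the one that mechanisms share. Statistically, the worst case is reached with three overlapping mechanisms. For efficient algorithms, the lower bound keeps worsening as more mechanisms overlap, because the confounding can be encoded in parity equations that the data determine but that are hard to solve.

The results have limits. The two exponents are sharp over graphs of a given width, and particular graphs or queries can be easier. For fixed $m$, the best polynomial-time exponent on $\mathcal G_m$ is only located between $2\beta/w$ and $\min\{\kappa_m,3\beta/(2\beta+w)\}$. The degree of the polynomial in Theorem 3 depends on the graph. Theorem 4 and Corollary 1(b,c) are conditional on Assumption 2, whereas the other results are unconditional. Finally, we use compact supports in place of the Gaussian tails of Chen, Shen and Pan (2026), and our upper bounds do not cover point interventions on continuous nodes.

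## Supplementary Materials

### S1 Proofs of the lemmas

**Proof of Lemma 1.** The densities $f_j$ and $g_j$ are uniformly bounded below and have uniformly bounded Hölder norms. Induction on $j$ in (2) shows that, for small $\eta_0$,

$$
g'_j\ge c,\qquad\|p'_j-p_j\|_\infty\le C\|f'-f\|_\infty\qquad(f'\in\mathcal U). \tag{5}
$$

The map $\Psi$ is composed of bounded multilinear maps and inversions of functions bounded away from zero. It is therefore infinitely differentiable.

By Definition 1, $\Psi(f')$ is a diagram of order zero. Differentiate a diagram in direction $u$ by the product rule and the identities

$$
\partial p'_j=\frac{u_j}{g'_j}-\frac{p'_j}{g'_j}\,\partial g'_j,\qquad
\partial\frac1{g'_j}=-\frac{\partial g'_j}{(g'_j)^2},\qquad
\partial g'_j=\sum_{i<j}\int\partial p'_i\prod_{l<j,\,l\ne i}p'_l. \tag{6}
$$

Count a pending $\partial p'_i$ as a mechanism factor. The first identity replaces such a factor by exactly one slot or mechanism factor on the same variables. The second creates neither.

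When the third identity is applied on a copy of $\mathrm{pa}(j)$, use fresh variables for $\{1,\ldots,j-1\}\setminus\mathrm{pa}(j)$. A new factor with index $l<j$ then meets all previously existing variables only in a copy of $F_l\cap\mathrm{pa}(j)$. Two new factors have distinct indices $l,l'$ and meet in a copy of $F_l\cap F_{l'}$. Both intersections have dimension at most $w$.

The substitutions terminate because the index of the differentiated factor decreases. Each resulting term has exactly one additional slot, and (5) bounds its weight. Induction on $r$ completes the proof. ∎

**Proof of Lemma 2.** On each cube, $f_j^0-\Pi_{L_0}f_j$ has a bounded number of coefficients in a uniformly bounded polynomial basis. Each coefficient is a centred sample mean of variables bounded by $C2^{qL_0}$. Let $\Omega_0$ be the event that all coefficients are at most $2^{-\beta L_0}$ in absolute value. Hoeffding's inequality gives $\mathbb P(\Omega_0^c)\le Cn\exp(-c\sqrt n)$.

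On $\Omega_0$ we have $\|f_j^0-f_j\|_\infty\le\eta_n$. Treating $l\le L_0$ and $l>L_0$ separately gives $\|f_j^0-f_j\|_\beta\le C$. Since $L_1\ge L_0$, the function $\Pi_{L_1}f_j$ is feasible for the cut pilot. The constraints therefore give the stated bounds for $f_j^1$. Minimality and the triangle inequality give

$$
\Delta_j(f_j^1-f_j)\le2\Delta_j(\mathbb P_j^{(0)}-f_j).
$$

We claim that

$$
\mathbb E\|Q_l(\mathbb P_j^{(0)}-f_j)\|_{(j)}\le C2^{lw/2}n^{-1/2}. \tag{7}
$$

Fix $H=h_{T,z}$. Write a point as $(c,t)$, where $c$ records its level-$l$ cube and its finite-valued coordinates, and $t$ is its rescaled position within the cube. For every bounded $v$,

$$
\|vH\|_\square\le\int\max_\varphi\big|\operatorname{ave}_c\,v(c,t)H(c,t)\varphi(c)\big|\,dt,
$$

where $\varphi(c)=\prod_O\varphi_O(c_O)$. The average is affine in each entry of each $\varphi_O$, so these entries may be restricted to $\pm1$. There are at most $\exp(C2^{lw})$ such choices.

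Take $v=Q_l(\mathbb P_j^{(0)}-f_j)$. For fixed $t$ and $\varphi$, the average is a centred sample mean of bounded variables. Indeed, the kernel is $O(2^{l\dim F_j})$ and is nonzero for only $O(1)$ values of $c$, out of order $2^{l\dim F_j}$. The sub-Gaussian maximal inequality, integrated over $t$ and $z$, proves (7).

Finally, $w/2>2\beta$, so

$$
\mathbb E\Delta_j(\mathbb P_j^{(0)}-f_j)\le C2^{L_1(w/2-2\beta)}n^{-1/2}\le Cn^{-3\beta/(2\beta+w)}.\qquad∎
$$

**Proof of Lemma 3.** Call a function a *$C$-mixture* if it is an integral of cut functions against a signed measure of total variation at most $C$. Products of cut functions are cut functions, so these bounds multiply under products. They do not increase when some arguments are fixed.

*Step 1: after reducing $\eta_0$, every $1/g'_j$ with $f'\in\mathcal U$ is a $C$-mixture.* We localise as in the proof of Wiener's lemma. Partition the parent space into finitely many product cells $D$ of a small fixed side $\zeta$, with the finite-valued coordinates constant on each. Every parent has dimension at most $w$, so $\mathbf 1_D$ is a cut function.

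Choose $x^D\in D$ and telescope the product defining $g'_j(x)-g'_j(x^D)$. For fixed integration variables, factor $i$ depends on $x$ only through $F_i\cap\mathrm{pa}(j)$. By (5), the difference factor in each summand is at most $C(\zeta^{\min(\beta,1)}+\eta_0)$ on $D$. For small $\zeta$ and $\eta_0$, it follows that

$$
e_D=\mathbf 1_D\{1-g'_j/g'_j(x^D)\}
$$

is a $1/2$-mixture. The identity $\mathbf 1_D/g'_j=\mathbf 1_D\sum_{r\ge0}e_D^r/g'_j(x^D)$, summed over the cells, proves the claim.

*Step 2: every diagram at $f'\in\mathcal U$ satisfies*

$$
|I(v_1,\ldots,v_r)|\le C\|v_a\|_{(j_a)}\prod_{a'\ne a}\|v_{a'}\|_\infty\qquad(1\le a\le r). \tag{8}
$$

Fix all variables outside $E_a$. Every other slot and every mechanism factor now depends on a set of dimension at most $w$. Every factor $1/g'_j$ is a $C$-mixture. The factor $h$ becomes $h_{T,z}$, where $T$ consists of the labels of the original variables in $E_a$. Bound the integral over $E_a$ by the cut norm, and then integrate the remaining variables. This gives (8).

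*Step 3.* For large $n$, the segment lies in $\mathcal U$. Expand the three slots as $u_j=\sum_lQ_lu_j$, and apply (8) to a slot with the smallest level $l$. The other two levels are at least $l$, so summing over them contributes $C2^{-2l\beta}$. Hence

$$
|I[u]|\le C\sum_j\sum_{l\ge0}2^{-2l\beta}\|Q_lu_j\|_{(j)}.
$$

The levels up to $L_1$ give $\Delta_j(u_j)$. For the rest, use $\|Q_lu_j\|_{(j)}\le C\|Q_lu_j\|_\infty\le C2^{-l\beta}$. ∎

**Proof of Lemma 4.** Put $u=f-\widetilde f$. The slots use independent folds, so each retained term is unbiased for its population version. The total bias is at most

$$
C\sum_{l_1+\cdots+l_r>L}2^{-\beta(l_1+\cdots+l_r)}\le C(L+1)^r2^{-\beta L}.
$$

Fix a retained vector of levels and write $\widehat u_a=u_{j_a}+(\mathbb P_{j_a}^{(a)}-f_{j_a})$. Consider the term in which a set $J$ of $b\ge1$ slots receives the empirical part. It is a $b$-sample mean whose kernel is centred in every argument. Centring contracts $L^2$, and $\omega$, $Q_lu_j$ and $f_j$ are bounded. Its second moment is therefore at most $Cn^{-b}\int k^2$, where

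$$
k\big((x_a)_{a\in J}\big)=\int\prod_{a\in J}|Q_{l_a}(y_{E_a},x_a)|\,dy.
$$

The kernel bounds give $\int k\le C$. To bound $\|k\|_\infty$, integrate one scalar continuous coordinate $y_i$ at a time. Each slot containing it contributes a factor $2^{l_a}$, and the finest of these slots confines it to an interval of length at most $2^{1-l_a}$. Thus

$$
\log_2\|k\|_\infty\le C+\sum_i\Big(\sum_{a\in J:\,i\in E_a}l_a-\max_{a\in J:\,i\in E_a}l_a\Big), \tag{9}
$$

where $i$ ranges over the coordinates that occur. Two slots share at most $w$ coordinates, so the sum in (9) is at most

$$
w\sum_{\{a,a'\}\subseteq J}\min(l_a,l_{a'})\le\frac{w(b-1)}2\sum_{a\in J}l_a\le\frac{w(b-1)L}2.
$$

Use $\int k^2\le\|k\|_\infty\int k$, take square roots, and sum over $J$ and the levels. ∎

### S2 Proofs of the upper bounds

Because of clipping, $\Omega_0^c$ contributes $O(1/n)$ to each risk.

**Proof of Theorem 1.** By Lemmas 2 and 3, the remainder of the second-order Taylor expansion has expected absolute value $O(n^{-3\beta/(2\beta+w)})$ on $\Omega_0$. By Lemma 4, the terms of orders one and two are estimated with error $O(n^{-4\beta/(4\beta+w)}\log^2n)$. This is of smaller order because $\beta<w/4$. ∎

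**Proof of Theorem 3.** Choose $R$ so that $\eta_n^{R+1}=O(n^{-1/2})$. Lemma 1 then bounds the Taylor remainder by $O(n^{-1/2})$. Our choice of $L$ gives $2^{wL(b-1)/4}n^{-b/2}\le n^{-1/2}$ for every $b$, and $2^{-\beta L}\le Cn^{-2\beta/w}$. Lemma 4 gives the risk bound.

The algorithm evaluates polylogarithmically many integrals of fixed dimension and fixed nesting depth. Their integrands are bounded by powers of $n$. Their denominators can be truncated below at the constant in (5), which changes nothing on $\Omega_0$. Nested Monte Carlo integration with polynomially many draws therefore adds expected error $O(1/n)$. ∎

**Proof of Proposition 1.** Call $\sum_{a=1}^3\dim E_a-\dim\bigcup_{a=1}^3E_a$ the *excess* of three sets. Any three slots generated by (6) have excess at most $2w$. To see this, consider the last step at which any of their three sets was created.

- If that step created just one of them, this set meets all earlier variables in dimension at most $w$. The other two also share at most $w$.
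- If it created two, with indices $i,l$, while expanding $\partial g'_j$, the excess is at most that of $F_i,F_l,F_j$.
- If it created all three, they are jointly a copy of three distinct families.

For $b=3$ and $l_1\ge l_2\ge l_3$, the sum in (9) consequently equals

$$
l_2\dim(E_1\cap E_2)+l_3\dim\{E_3\cap(E_1\cup E_2)\}\le w(l_2+l_3)\le2wL/3.
$$

Take $R=3$ and $L$ as in Theorem 1. The additional error $2^{wL/3}n^{-3/2}$ is $O(n^{-4\beta/(4\beta+w)})$.

In (3), replace the weights by $2^{-3l\beta}$. By (7), (8) and Step 3 above, now with four slots, the expected Taylor remainder is $O\{(n^{-1/2}+n^{-4\beta/(2\beta+w)})\log n\}$. This is within the stated bound. ∎

### S3 A smooth embedding and the minimax lower bound

Put $k=m+1$ and $(Z_1,\ldots,Z_k)=(A_1,\ldots,A_m,Y)$. Let $\mathcal K$ be the set of pairs in $\{1,\ldots,k\}$, and let $W_e$ be the root attached to $e\in\mathcal K$.

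Write $[N]=\{1,\ldots,N\}$. A *configuration* is an element $c\in[N]^{\mathcal K}$. Given sign vectors $\sigma_e\in\{\pm1\}^N$, put

$$
\chi_j(c)=\prod_{e\ni j}\sigma_e(c_e).
$$

Every pair occurs twice, so $\prod_j\chi_j=1$. For $0<\rho\le1/2$, define two laws for $(c,\xi)$, with $c$ uniform and $\xi\in\{\pm1\}^k$:

- Under $\mathsf D_\sigma$, the $\xi_j$ are independent given $c$, with means $\rho\chi_j(c)$.
- Under $\mathsf D_0$, $\xi$ is independent of $c$ and has density $1+\rho^k\prod_j\xi_j$.

The *discrete problem* is to distinguish $\mathbb E_\sigma\mathsf D_\sigma^{\otimes n}$, with $\sigma$ uniform, from $\mathsf D_0^{\otimes n}$. The *advantage* of a test is the absolute difference of its acceptance probabilities.

**Lemma 5.** *There are constants $c_0,M>0$ with the following property. For an integer $K\ge1$, let $N=K^w$ and $\rho=c_0K^{-\beta}$. The model $\mathcal P(\mathcal G_m)$ contains laws $P_{\boldsymbol\sigma}$ and $P_*$, all with uniform roots, such that:*

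*(a) each $P_{\boldsymbol\sigma}$ belongs to $H_0$ and has $\psi=0$;*

*(b) $P_*$ has $\psi=\tau/2=(\rho/M)^k$;*

*(c) a test between $\mathbb E_{\boldsymbol\sigma}P_{\boldsymbol\sigma}^{\otimes n}$ and $P_*^{\otimes n}$ with advantage $a$ yields, with polynomial overhead, a test for the discrete problem with advantage at least $a/M$.*

**Proof.** Choose a piecewise polynomial $\vartheta$ with $\lceil\beta\rceil$ continuous derivatives such that $\vartheta(t+1/2)=\vartheta(t)+\pi$, $\vartheta=0$ near $0$, and $\vartheta=\pi/2$ near $1/4$. Put $b_0=\sin\vartheta$ and $b_1=\cos\vartheta$. Each $b_i$ has period one and mean zero, and vanishes near $i/4+\mathbb Z$.

A *colour* is an array $\gamma\in\{0,1\}^{\mathcal K\times[w]}$. Let $M$ be the number of colours. For $x\in[0,1]^w$, define

$$
b_{\gamma,e}(x)=\prod_{i=1}^wb_{\gamma_{e,i}}(Kx_i),\qquad
c_{\gamma,e}(x)=\big(\lfloor Kx_i-\gamma_{e,i}/4\rfloor\bmod K\big)_{i\le w},
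$$

and identify the range of $c_{\gamma,e}$ with $[N]$. For uniform $W$, the configuration $c_\gamma(W)=(c_{\gamma,e}(W_e))_e$ is uniform. Since $b_0^2+b_1^2=1$,

$$
\sum_\gamma\prod_eb_{\gamma,e}(W_e)^2=1. \tag{10}
$$

Draw $W$ uniformly. Given $W$, draw one sign vector $\xi^\gamma$ for each colour, independently. Then draw $Z_1,\ldots,Z_k$ independently with means

$$
M^{-1}\sum_\gamma\xi_j^\gamma\prod_{e\ni j}b_{\gamma,e}(W_e). \tag{11}
$$

First let $\xi^\gamma$ follow $\mathsf D_{\sigma^\gamma}$ conditionally on $c=c_\gamma(W)$, where $\boldsymbol\sigma=(\sigma^\gamma)_\gamma$ collects one set of sign vectors per colour. Call the resulting law $P_{\boldsymbol\sigma}$. All the $\xi_j^\gamma$ are independent given $W$. Hence the $Z_j$ are independent given $W$, with means

$$
\mu_j=\frac\rho M\sum_\gamma\prod_{e\ni j}\sigma_e^\gamma\big(c_{\gamma,e}(W_e)\big)\,b_{\gamma,e}(W_e).
$$

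The function $\mu_j$ depends only on the root parents of $Z_j$. Each $b_{\gamma,e}$ vanishes near the jumps of $c_{\gamma,e}$, so $\mu_j$ has Hölder norm at most $C\rho K^\beta$. Assumption 1 thus holds for small $c_0$. Each $b_{\gamma,e}$ integrates to zero over every cell, so $\psi=\int\mu_k=0$. This proves (a).

Next let every $\xi^\gamma$ follow its law under $\mathsf D_0$, and call the result $P_*$. For nonempty $J$, the moment $\mathbb E\prod_{j\in J}\xi_j^{\gamma_j}$ vanishes unless $J=[k]$ and all the $\gamma_j$ agree, in which case it equals $\rho^k$. By (10) and (11), $P_*$ has density $1+(\rho/M)^k\prod_jZ_j$. It lies in the model, with independent uniform treatments and $\mathbb E[Y\mid A,W]=(\rho/M)^k\prod_jA_j$. This proves (b).

For (c), take the $\sigma^\gamma$ independent and uniform, and switch the colours one at a time from the first construction to the second. Some switch, say of colour $\gamma$, changes the acceptance probability by at least $a/M$. For each discrete observation $(c,\xi)$, draw $W$ uniformly subject to $c_\gamma(W)=c$ and set $\xi^\gamma=\xi$. Simulate the other colours, drawing any required $\sigma^{\gamma'}$ once for the whole sample, and apply (11). The two discrete hypotheses produce exactly the laws before and after the switch. ∎

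**Proof of Theorem 2.** Let $m=2$ and $\bar\xi=\xi_1\xi_2\xi_3$. Since $\chi_1\chi_2\chi_3=1$, the densities satisfy

$$
\mathsf D_\sigma-\mathsf D_0=(\rho+\rho^2\bar\xi)\sum_{j=1}^3\xi_j\chi_j.
$$

For $i\ne j$, the product $\xi_i\xi_j$ is orthogonal to every function of $\bar\xi$ under the uniform law. With $R_e=N^{-1}\langle\sigma_e,\sigma'_e\rangle$, it follows that

$$
\int\frac{\mathsf D_\sigma\mathsf D_{\sigma'}}{\mathsf D_0}=1+a_\rho(R_{12}R_{13}+R_{12}R_{23}+R_{13}R_{23}),
\qquad a_\rho=\int\frac{(\rho+\rho^2\bar\xi)^2}{1+\rho^3\bar\xi}\le3\rho^2.
$$

For independent uniform $\sigma,\sigma'$, the $R_e$ are independent means of $N$ random signs. If $6n\rho^2<N$, then

$$
1+\chi^2\big(\mathbb E_\sigma\mathsf D_\sigma^{\otimes n}\,\|\,\mathsf D_0^{\otimes n}\big)
\le\mathbb E\exp\Big(3n\rho^2\sum_eR_e^2\Big)\le(1-6n\rho^2/N)^{-3/2}.
$$

Take $K=\lceil C_2n^{1/(2\beta+w)}\rceil$. For any $\varepsilon\in(0,1)$, a sufficiently large $C_2$ makes every advantage in the discrete problem at most $\varepsilon/M$. By Lemma 5, every advantage between the smooth hypotheses is then at most $\varepsilon$.

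Their values of $\psi$ differ by $a_n=(\rho/M)^3\asymp n^{-3\beta/(2\beta+w)}$. Thresholding an estimator at $a_n/2$ shows that its risk is at least $(1-\varepsilon)a_n/4$. For $m>2$, make the additional treatments and roots independent, uniform and without effect. ∎

### S4 The computational lower bound

A *part* of type $j\le m$ is an assignment of values in $[N]$ to the $m$ pairs containing $j$. Each configuration $c$ restricts to one part of each type $1,\ldots,m$ and is determined by these parts. We write $s\in c$ when $s$ is one of them.

An XOR equation will supply a single part. The difficulty is to assemble parts into *independent* uniform configurations without reusing any equation. Fix $0<\delta<m/(2m+4)$, and put

$$
\lambda=N^{-m/2-\delta},\qquad\theta=\frac{N^{-\delta}}{6m},\qquad t_*=2m\log N.
$$

**Algorithm 2 (Assembly).** Start with no tokens, and run the following process until time $t_*$.

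1. For each part, free tokens carrying that part arrive at rate $\lambda$.
2. Each free token is discarded at rate one.
3. Each set of $m$ free tokens whose parts form a configuration binds at rate $\theta$.
4. Each bound set dissolves at rate one, and its tokens become free.

Return $n$ of the bound sets in uniformly random order, or fail if there are fewer than $n$.

**Lemma 6.** *Let $n\le N^{m/2-(m+2)\delta}$. With probability $1-o(1)$, Algorithm 2 succeeds, runs in polynomial time and uses $O(N^{m/2-\delta}\log N)$ tokens. The law of the returned configurations is within $o(1)$ in total variation of that of $n$ independent uniform configurations.*

**Proof.** The number of arrivals is Poisson with mean $mN^m\lambda t_*$. All jump rates are polynomial in $N$ and this number, which gives the resource bounds.

*Equilibrium.* Let $x_s$ count the free tokens with part $s$, and let $y_c$ count the bound sets with configuration $c$. Let $\pi$ be the law under which all counts are independent, with

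$$
x_s\sim\mathrm{Poisson}(\lambda),\qquad y_c\sim\mathrm{Poisson}(\theta\lambda^m).
$$

Binding $c$ has rate $\theta\prod_{s\in c}x_s$, the reverse move has rate $y_c+1$, and binding multiplies $\pi$ by $\theta\prod_{s\in c}x_s/(y_c+1)$. Arrivals and discards also satisfy detailed balance. Hence $\pi$ is reversible.

Under $\pi$, the number of bound sets is Poisson with mean

$$
\theta\lambda^mN^{m(m+1)/2}=N^{m/2-(m+1)\delta}/(6m),
$$

so it exceeds $n$ with probability $1-o(1)$. Given this number, the configurations in random order are independent and uniform. It remains to prove that the chain is close to $\pi$ at time $t_*$.

*Degrees.* Define

$$
\deg_s(x)=\sum_{c\ni s}\ \prod_{s'\in c,\,s'\ne s}x_{s'},
$$

and call a state *good* if every degree is at most $N^\delta$. Suppose that the $x_s$ are independent Poisson variables with common mean $\lambda'\le N^{-m/2}$. We claim that $\mathbb E\deg_s^r\le C_r$ for each fixed integer $r$.

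The quantity $\deg_s^r$ counts ordered lists of $r$ completions of $s$ by tokens. There are at most $C_r$ patterns of coincidences among these tokens. For a given pattern, add the completions one at a time. If a completion uses $i\le m-1$ new tokens, its other parts are already fixed. Its only undetermined coordinates are the pairs within the set consisting of the $i$ new types and $k$. By the factorial moment formula for Poisson variables, it contributes a factor of at most

$$
(\lambda')^iN^{i(i+1)/2}\le N^{i(i+1-m)/2}\le1.
$$

This proves the claim. By Markov's inequality and a union bound, the probability of a bad state is smaller than any fixed negative power of $N$.

The free counts in Algorithm 2 never exceed the total arrival counts. The latter are independent Poisson variables with mean $\lambda t_*\le N^{-m/2}$ for large $N$. Thus this chain remains good with probability $1-o(1)$.

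For a stationary chain with total jump rate $\Lambda$, reversibility bounds the probability of visiting a bad state before $t_*$ by

$$
\pi(\mathrm{bad})+t_*\mathbb E_\pi[\Lambda\mathbf 1_{\mathrm{bad}}].
$$

Since $\mathbb E_\pi\Lambda^2$ is polynomial in $N$, this is $o(1)$ by the Cauchy–Schwarz inequality.

*Contraction.* Couple the chain $(x,y)$ with a stationary chain $(x',y')$, making each move in both at the smaller of its two rates. Let

$$
\Phi=\|x-x'\|_1+2m\|y-y'\|_1.
$$

Shared moves preserve $\Phi$, and all arrivals are shared. Unshared discards have total rate $\|x-x'\|_1$ and lower $\Phi$ by one. Unshared dissolutions have total rate $\|y-y'\|_1$ and lower it by at least $m$. Unshared bindings raise it by at most $3m$. While both states are good, their total rate is

$$
\theta\sum_c\Big|\prod_{s\in c}x_s-\prod_{s\in c}x'_s\Big|
\le\theta\sum_s\big\{(x_s-x'_s)_+\deg_s(x)+(x'_s-x_s)_+\deg_s(x')\big\}
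\le\frac{\|x-x'\|_1}{6m}.
$$

The drift of $\Phi$ is therefore at most $-\Phi/2$ until one chain becomes bad. Since $\mathbb E\Phi(0)\le CN^{m/2}$, the chains disagree at time $t_*$ with probability at most $CN^{m/2}e^{-t_*/2}+o(1)=o(1)$. ∎

**Proof of Theorem 4.** Given $n$, choose the smallest integer $K$ for which $N=K^w$ satisfies $n\le N^{m/2-(m+2)\delta}$. Put $\rho=c_0K^{-\beta}$. We reduce noisy XOR to the discrete problem.

Take an XOR instance with $\nu=|\mathcal K|N$ variables and $\lfloor\nu^{m/2-\delta/2}\rfloor$ equations. Divide the variables into blocks of size $N$, indexed by $\mathcal K$. Retain an equation if, for some $j\le m$, it contains one variable from each block $e\ni j$. Each equation is retained with probability bounded away from zero, and retained equations give independent uniform parts. With probability $1-o(1)$, there are enough of them to supply the Poisson arrivals in Algorithm 2.

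Run that algorithm without consulting the labels. Each returned configuration $c$ comes with labels $z_1,\ldots,z_m$, and no equation is used twice. Put $z_k=\prod_{j\le m}z_j$.

For $J\subseteq[k]$, write $z_J=\prod_{j\in J}z_j$, and use the same notation for other sign vectors. Let $J^\circ=J$ if $k\notin J$, and $J^\circ=[k]\setminus J$ otherwise. Then $z_J=z_{J^\circ}$ and $\chi_J=\chi_{J^\circ}$. Conditionally on the equation supports, the run of the algorithm and $\sigma$, different configurations have independent labels, and

$$
\mathbb Ez_J=
\begin{cases}
\varrho^{|J^\circ|}\chi_J(c)&\text{in the planted case},\\
\mathbf 1\{J^\circ=\varnothing\}&\text{in the null case}.
\end{cases}
$$

For each configuration, independently draw $\zeta\in\{\pm1\}^k$ with density

$$
\sum_{J\subseteq[k]}\rho^{|J|}\varrho^{-|J^\circ|}\zeta_J.
$$

This function integrates to one and equals $1+O(\rho)$, so it is a probability density for large $n$. Set $\xi_j=z_j\zeta_j$. In the planted case, $\mathbb E\xi_J=\rho^{|J|}\chi_J(c)$ for every $J$. In the null case, the only nonzero moment with $J\ne\varnothing$ is $\mathbb E\xi_{[k]}=\rho^k$. These moments determine the conditional laws $\mathsf D_\sigma$ and $\mathsf D_0$, respectively.

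The configurations are independent of $\sigma$. By Lemma 6, the output is within $o(1)$ in total variation of the corresponding hypothesis in the discrete problem. Carrying out all real computations to polynomially many bits adds a further $o(1)$.

Assumption 2 and Lemma 5 now imply that every polynomial-time test between $\mathbb E_{\boldsymbol\sigma}P_{\boldsymbol\sigma}^{\otimes n}$ and $P_*^{\otimes n}$ has advantage $o(1)$. Their values of $\psi$ differ by

$$
a_n=(\rho/M)^{m+1}\asymp n^{-\beta(m+1)/[w\{m/2-(m+2)\delta\}]}.
$$

For small enough $\delta$, this exceeds $n^{-\kappa_m-\varepsilon/2}$ for all large $n$. Thresholding at $a_n/2$ shows that every polynomial-time estimator has risk at least $(1-o(1))a_n/4$. ∎

**Proof of Corollary 1.** The contrast $\tau$ is a query. By Theorem 1 and Markov's inequality, rejecting when $|\widehat\tau|>Cr_n/\alpha$ gives the test in (a).

Every $P_{\boldsymbol\sigma}$ belongs to $H_0$, whereas $\tau(P_*)=2a_n$. The power of a test at $P_*$ is therefore at most its size plus its advantage. The proofs of Theorems 2 and 4 give the converse in (a) and part (b), respectively.

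For (c), average polynomially many generated outcomes, enough to make the Monte Carlo error $o(n^{-\kappa_m-\varepsilon})$. This gives a polynomial-time estimator of $\psi$ whose remaining error is twice the total variation error of the generator. Apply Theorem 4 with $\varepsilon/2$. ∎
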